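# No Kernel Makes Perceptron Learn DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

Over the feature space of all monotone conjunctions, Winnow learns monotone DNF formulas with polynomially many mistakes but is hard to simulate, while Perceptron is easy to simulate but makes exponentially many mistakes. This paper asks whether a better kernel can repair Perceptron.

We first show that lower bounds on margin and dimension do not answer the question. There is an explicit concept class that requires exponentially small margin and exponentially large dimension in every feature space, and that the kernel Perceptron algorithm nevertheless learns with at most twelve mistakes.

We then answer the question unconditionally. For every kernel on $\{0,1\}^n$ there is a monotone DNF formula with at most $n$ terms on which kernel Perceptron makes $2^{\Omega(n^{1/13})}$ mistakes. The kernel need not be efficiently computable, normalized, positive semidefinite or symmetric. The bound also holds for any initial hypothesis and for adaptively chosen step sizes of bounded precision.

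## 1. Introduction

A linear threshold learner is only as expressive as its features. Kernel functions allow some learners, notably Perceptron, to use exponentially many features without listing them. Since any Disjunctive Normal Form (DNF) formula is a linear threshold function of its terms, it is natural to try to learn DNF in this way.

Khardon, Roth and Servedio (2005) examined this plan for features that are conjunctions, and found two obstacles. The multiplicative updates of Winnow converge quickly, but computing Winnow's predictions is #P-hard. The additive updates of Perceptron can be computed with a kernel, but with the kernel of all monotone conjunctions Perceptron makes $2^{\Omega(n)}$ mistakes.

The second obstacle concerns one kernel. Its hard target is a single conjunction, which Perceptron learns easily over the original features. This leaves open whether the fault lies with the kernel or with the additive update. Could some other kernel, perhaps designed for DNF at unlimited computational expense, give Perceptron the convergence of Winnow? We prove that none can.

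### 1.1 Background: On-Line Learning with Kernels

We use the mistake bound model (Littlestone, 1988) over $X=\{0,1\}^n$. An adversary fixes a target $f:X\to\{-1,1\}$ and presents examples one at a time. The learner predicts each label before seeing it, and we count the wrong predictions.

#### 1.1.1 Kernel Perceptron

Let $\phi$ be a feature map and $K(v,x)=\phi(v)\cdot\phi(x)$ its kernel. After mistakes on the labeled examples $\langle v_1,y_1\rangle,\dots,\langle v_t,y_t\rangle$, kernel Perceptron predicts $1$ on $x$ exactly when $\sum_i y_iK(v_i,x)\ge0$. Its standard guarantee is due to Block (1962) and Novikoff (1963).

**Theorem 1** *Suppose that $\|\phi(x)\|\le R$ and $f(x)(u\cdot\phi(x))\ge\xi>0$ for all $x$, where $u$ is a unit vector. Then kernel Perceptron makes at most $R^2/\xi^2$ mistakes on $f$.*

#### 1.1.2 Additive Algorithms

Our lower bound covers a wider family. Let $K:X\times X\to\mathbb R$ and $b:X\to\mathbb R$ be arbitrary functions. An *additive algorithm with kernel $K$, initial hypothesis $b$ and step bound $T$* behaves as follows for as long as all its predictions have been wrong. It predicts $1$ exactly when the *score*

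$$W(x)=b(x)+\sum_{i=1}^t\eta_i\,y_i\,K(v_i,x) \tag{1}$$

is nonnegative. The step size $\eta_i\in\{1,\dots,T\}$ is chosen by any rule once $\langle v_i,y_i\rangle$ has been seen, and is not changed afterwards. We assume nothing about the algorithm's behavior after a correct prediction. Kernel Perceptron is the case $b=0$ and $\eta_i=1$.

### 1.2 Our Results

The limitations of kernels are usually studied through embeddings (Ben-David, Eiron, & Simon, 2002). The *sign-rank* of a class is the least dimension of a feature space in which all its concepts are signs of linear functions. Polynomial size DNF has sign-rank $2^{\Omega(n^{1/3})}$ (Razborov & Sherstov, 2010), and so it has exponentially small margin under every kernel. The bound of Theorem 1 is therefore always exponential for DNF. Our first result shows that such statements do not bound from below the number of mistakes actually made.

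**Result 1:** (see Theorem 3) There is an explicit class of sign-rank $2^{\Omega(n)}$ for which the bound of Theorem 1 is $2^{\Omega(n)}$ under every feature map. With a polynomial time kernel, Perceptron learns this class with at most $12$ mistakes.

A lower bound for DNF thus needs more than its sign-rank or margin. Our main result is obtained by following the run of the algorithm.

**Result 2:** (see Theorem 4) For every kernel there is a monotone DNF with at most $n$ terms on which kernel Perceptron makes $2^{\Omega(n^{1/13})}$ mistakes. The same holds for additive algorithms with any initial hypothesis and with step bounds up to $2^{\Omega(n^{1/13})}$.

Winnow over monotone conjunctions learns these formulas with $O(n^2)$ mistakes (Littlestone, 1988). So no change of features removes the exponential gap between the two kinds of update.

To our knowledge, no superpolynomial lower bound on Perceptron's mistakes for DNF was known to hold for every kernel. The closest earlier results are of three kinds.

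- *Particular kernels.* Besides the result of Khardon et al. (2005), there are lower bounds on classification error for the original features (Kivinen, Warmuth, & Auer, 1997) and for maximum margin learning with Boolean kernels (Khardon & Servedio, 2005).
- *Other losses.* Lower bounds for every kernel are known for the square loss (Warmuth & Vishwanathan, 2005; Kamath, Montasser, & Srebro, 2020) and for the hinge loss (Malach & Shalev-Shwartz, 2020). These do not bound mistakes, since a score with a large loss can have the right sign. Kamath et al. also show that exact embeddings are unnecessary for approximate learning. They note that extending their lower bounds to classification error would resolve an open problem in circuit complexity.
- *Conditional hardness.* Under average-case or cryptographic assumptions DNF is not learnable in polynomial time (Daniely & Shalev-Shwartz, 2016; Vardi, 2026). These results do not apply to kernels that are expensive to compute.

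## 2. Kernel Perceptron with Few Mistakes

We use the following bound of Alon, Moran and Yehudayoff (2016).

**Fact 2** *Let $B$ be an $N\times N$ Boolean matrix with exactly $\Delta\le N/2$ ones in every row and column, and let $\sigma_2$ be its second largest singular value. Then the class formed by the rows of $B$ has sign-rank at least $\Delta/\sigma_2$.*

Let $n\ge15$ be divisible by $3$, let $q=2^{n/3}$, and identify $X$ with $\mathbb F_q^3$. By a *line* we mean a set $\{a+t(1,s,s^2):t\in\mathbb F_q\}$ with $a\in X$ and $s\in\mathbb F_q$. This incidence structure is due to Wenger (1991). The concepts are the lines. The features are their indicator functions together with a constant, so

$$K(v,x)=1+\#\{\text{lines containing both }v\text{ and }x\}.$$

This kernel can be computed in polynomial time.

**Theorem 3** *The class of lines has sign-rank at least $\sqrt{q/2}$. Under every feature map there is a line for which Theorem 1 gives no bound smaller than $q/2$. Perceptron with the kernel $K$ makes at most $12$ mistakes on any line.*

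**Proof:** There are $q^3$ lines, and the line-point incidence matrix $B$ has $q$ ones in every row and column. The additive characters of $X$ are eigenvectors of $B^\top B$. The character indexed by $\zeta$ has eigenvalue $q\cdot\#\{s:\zeta\cdot(1,s,s^2)=0\}$, which is at most $2q$ for $\zeta\neq0$. So $\sigma_2\le\sqrt{2q}$, and Fact 2 gives the first claim.

Let $M(\ell,x)=B(\ell,x)-q^{-2}$. The matrix $M$ has spectral norm $\sigma_2$, and its entries have the signs of the labels. If $\|\phi(x)\|\le R$ for all $x$ and each line $\ell$ has a unit vector $u_\ell$ with margin $\xi$, then

$$\xi q^4\le\xi\sum_{\ell,x}|M(\ell,x)|\le\sum_{\ell,x}M(\ell,x)\,u_\ell\cdot\phi(x)\le\sqrt{2q}\,q^3R .$$

This gives the second claim.

Now fix a target line, and call two distinct points *adjacent* if some line contains both. Any three distinct vectors $(1,s,s^2)$ are linearly independent, so the lines form no triangle. Hence a negative example is adjacent to at most one positive example. Since $K(x,x)=q+1\ge33$ and all other values of $K$ are $1$ or $2$, no point occurs twice among the first $13$ mistakes. We consider only these mistakes.

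Let $p$ and $r$ count the mistakes so far on positive and negative examples. A new negative example has score at most $p-r+1$, so it can cause a mistake only if $r\le p+1$. Thus $r\le p+2$ at all times. A new positive example adjacent to $a$ of the stored negative examples has score $2p-r-a$. It can cause a mistake only if $a\ge2p-r+1\ge p-1$.

Different positive examples have disjoint sets of negative neighbors. At a sixth positive mistake we would therefore have $r\ge1+2+3+4=10$, contradicting $r\le7$. So $p\le5$ and $r\le7$, and there is no thirteenth mistake. $\square$

## 3. Many Mistakes with Every Kernel

In Theorem 3 the margin is small because of the large diagonal of $K$, which never affects a prediction on a new example. More generally, a few huge entries can ruin the margin of a kernel without harming the algorithm. Large entries can also cancel, leaving tiny ones to decide the prediction. A proof for all kernels must allow for both effects at any number of scales.

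**Theorem 4** *There is a constant $\gamma>0$ such that the following holds for all large $n$, with $T=\lfloor2^{\gamma n^{1/13}}\rfloor$. For every $K:X\times X\to\mathbb R$ and $b:X\to\mathbb R$ there is a monotone DNF $f$ with at most $n$ terms such that every additive algorithm with kernel $K$, initial hypothesis $b$ and step bound $T$ can be forced to make $T$ mistakes on examples labeled by $f$.*

The idea of the proof is to divide kernels according to whether they have *spikes*, which are entries much larger than a reference entry in the same column.

If every large set of examples has spikes, we build a tree of examples in which the prediction on each node is dictated by its parent (Lemma 12). This recursion is in the spirit of the Ramsey-type argument of Erdős and Hajnal (1989).

Otherwise there is a large set on which the entries have moderate size. There the score is nearly uncorrelated with a random target, so mistakes remain available as long as the score does not nearly vanish (Lemma 9). The adversary can prevent it from vanishing unless many examples have almost the same row of $K$ (Lemma 11). In that last case at least every second mistake comes for free, and a separate argument supplies the others (Lemma 10).

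**General setup.** Let $d$ be a large integer and put

$$T=2^d,\qquad k=4d^3,\qquad \ell=k^3d,\qquad n=k\ell=256d^{13}.$$

We say that *the adversary wins* if there is a DNF with at most $n$ terms, not necessarily monotone, for which it can force mistakes on the first $T$ examples however the step sizes are chosen. It suffices to show that the adversary wins for all $K$ and $b$. Indeed, for any $n'\ge 2n$ we may restrict a kernel on $\{0,1\}^{n'}$ to the points $(x,\bar x,0,\dots,0)$, where every DNF in $x$ becomes monotone. Taking $d$ as large as possible for the given $n'$ yields the theorem.

We write $a_i=\eta_iy_i$ and $j=\sum_ia_i$. Each $a_i$ is a nonzero integer, and $\sum_i|a_i|\le T^2$. We use two normalizations.

First, we may assume that all values of $b$ and $K$ are nonzero and that the entries in each column $K(\cdot,x)$ are distinct. To see this, note that (1) takes finitely many values for $t\le T$. Let $\alpha>0$ be smaller than the absolute value of every nonzero one. Adding $\alpha/2$ to $b$ and perturbing each entry of $K$ by less than $\alpha/(4T^2)$ changes no prediction.

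Second, we may *rescale* by multiplying $b(x)$ and $K(\cdot,x)$ by a positive number depending on $x$. This also changes no prediction.

A quantity is *negligible* if it is $T^{-\omega(1)}$. The *density* of $R\subseteq X$ is $|R|/2^n$. Two points are *far* if their Hamming distance is at least $n/4$. By Hoeffding's inequality, the points not far from a given point have density at most $e^{-n/8}$. They are therefore a negligible fraction of any set of density at least $2^{-k}$.

The *$p$-quantile* of a function on $R$ is its $\lceil p|R|\rceil$-th largest value. At least a $p$ fraction of $R$ reaches this value, and less than a $p$ fraction exceeds it.

Finally, a nonzero number *dominates* some other numbers if its absolute value is at least $T^3$ times each of theirs. Consider an integer combination in which the dominating number has a nonzero coefficient and the other coefficients have total absolute value at most $T^2+1$. Its sign is that of the dominating term.

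### 3.1 Dominated Sequences

We begin with a way to give prescribed labels to many small sets of points.

**Lemma 5** *Let $S$ be a set of pairwise far points, let $y:S\to\{-1,1\}$, and let $J_1,J_2,\ldots$ be subsets of $S$ of size at most $3d$. Some DNF with at most $n$ terms agrees with $y$ on at least $\sum_i2^{-|J_i|-1}$ of these subsets.*

**Proof:** Choose $\lfloor\log_2n\rfloor$ coordinates independently and uniformly, and give each pattern of values on them an independent random label. The resulting function is a DNF with at most $n$ terms. Two far points have the same pattern with probability at most $(3/4)^{\lfloor\log_2n\rfloor}\le2n^{-2/5}$. So with probability at least $1/2$ the points of $J_i$ have distinct patterns, in which case their labels are independent. The lemma follows by linearity of expectation. $\square$

A sequence of pairwise far points is *dominated* if for each of its points $x$, one of the numbers $b(x)$ and $K(w,x)$, with $w$ earlier than $x$, dominates the others. If that number is $K(w,x)$, we call $w$ the *parent* of $x$. Otherwise $x$ has no parent. The *chain* $J_x$ consists of $x$ and its ancestors. The *weight* of the sequence is $\sum_x2^{-|J_x|}$.

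**Lemma 6** *If there is a dominated sequence of weight at least $2T$ whose chains have size at most $3d$, then the adversary wins.*

**Proof:** Put $y(x)=-\operatorname{sign}b(x)$ if $x$ has no parent, and $y(x)=-y(w)\operatorname{sign}K(w,x)$ if its parent is $w$. By Lemma 5, some DNF agrees with $y$ on the chains of at least $T$ points. The set of all such points is closed under taking parents. Present its first $T$ points in order. On each of them the dominating term determines the prediction, and the prediction is wrong. $\square$

### 3.2 Kernels with Entries of Moderate Size

Our second source of mistakes is a different random target. Let $F:\{0,1\}^k\to\{-1,1\}$ be the disjunction of $d$ conjunctions on disjoint sets of $4d^2$ variables, with $1$ denoting true. Write $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. The next fact is the smooth orthogonalizing distribution of Razborov and Sherstov (2010), who state it for the De Morgan dual of $F$.

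**Fact 7** *There is a distribution $\pi$ on $\{0,1\}^k$ such that $E_{z\sim\pi}[F(z)\chi_S(z)]=0$ whenever $|S|<d/3$, and $\pi(z)\ge\frac12\,8^{-d}2^{-k}$ whenever $F(z)=-1$.*

As in the pattern matrix method (Sherstov, 2011), divide the $n$ variables into $k$ blocks of size $\ell$ and select one variable from each block uniformly at random. Let $z(x)$ be the selected bits of $x$, and put

$$f(x)=F(z(x)),\qquad\lambda(x)=2^k\pi(z(x)).$$

Then $f$ is a DNF with $d$ terms, and $\lambda(x)\ge T^{-4}$ whenever $f(x)=-1$.

**Lemma 8** *There is a negligible $\delta$ with the following properties. Let $U$ have density at least $2^{-k}$, and let $v,x$ be uniform in $U$, independently of each other and of the selection.*

1. *$\Pr[f(x)=1]\le\delta$.*
2. *For every $B\subseteq U\times U$, we have $E[\lambda(v)\lambda(x)1_B(v,x)]\le2\Pr[(v,x)\in B]+\delta$.*
3. *For every $h:U\times U\to[-1,1]$, we have $E\big[\lambda(v)\,(E_x[\lambda(x)f(x)h(v,x)])^2\big]\le\delta$. The same holds without the factor $\lambda(v)$.*

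**Proof:** Let $x'$ be another independent point of $U$. After expanding the square, each quantity is an expectation over $(v,x,x')$ and the selection.

View bits as $\pm1$ and let $\rho=1/(kd^{1/4})$. Call the triple *typical* if, in every block, the coordinatewise product of every nonempty subset of the three points has average at most $\rho$ in absolute value. By Hoeffding's inequality, a triple from $U$ is atypical with probability at most $2^{3k}\cdot14k\,e^{-k\sqrt d/2}$. Since $\lambda\le2^k$, atypical triples contribute a negligible amount to each expectation.

Fix a typical triple. Each selected bit of $x$ is true with probability at most $2/3$, so $\Pr[f(x)=1]\le d(2/3)^{4d^2}$. This proves part 1.

The Fourier coefficients of $2^k\pi$ and $2^k\pi F$ lie in $[-1,1]$, and those of $2^k\pi F$ vanish on sets of size less than $d/3$. Independence of the blocks gives

$$\big|E[\chi_{S_1}(z(v))\chi_{S_2}(z(x))\chi_{S_3}(z(x'))]\big|\le\rho^{|S_1\cup S_2\cup S_3|}.$$

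At most $(7k)^s$ triples of sets have a union of size $s$. Hence $E[\lambda(v)\lambda(x)]\le\sum_{s\ge0}(7k\rho)^s\le2$, which proves part 2. Likewise

$$\big|E[\lambda(v)\,\lambda(x)f(x)\,\lambda(x')f(x')]\big|\le\sum_{s\ge d/3}(7d^{-1/4})^s,$$

with or without the factor $\lambda(v)$. This sum is negligible, which proves part 3. $\square$

From now on let $\kappa=T^{-10}$. Given $U$ and $\sigma>0$, call $v,v'\in U$ *close* if $|K(v,x)-K(v',x)|<2\sigma$ for all but at most a $2\sigma$ fraction of $x\in U$.

**Lemma 9** *Let $\sigma=T^{-C}$ for a constant $C\ge10$, let $U$ have density at least $2^{-k}$, and let $g:U\to\mathbb R$. Suppose that*

*(a) $|K(v,x)-g(x)|>1$ for at most a $\sigma^{10}$ fraction of the pairs in $U\times U$, and*

*(b) every $v\in U$ has $|K(v,x)|\ge2\kappa$ for at least a $2\kappa$ fraction of $x\in U$.*

*Then either the adversary wins, or some $v_0\in U$ is close to at least a $\kappa^{10}$ fraction of $U$.*

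**Proof:** Suppose there is no such $v_0$.

**Choosing the target.** For the random pair $(f,\lambda)$ and uniform $x\in U$, write

$$\mu(S)=E_x[\lambda(x)1_S(x)],\qquad\langle h\rangle=E_x[\lambda(x)f(x)h(x)].$$

Let $Z_v=\{x\in U:|K(v,x)-g(x)|>1\}$. Let $\bar N(v,x)$ equal $K(v,x)-g(x)$ outside $Z_v$ and $0$ on $Z_v$. For integers $|j|\le T^2$ define the functions $L_j=b+jg$ and $D_j=\max(T^2,|L_j|)$.

Put $\tau=\sigma^4$. Call $v\in U$ *regular* if $\mu(Z_v)\le\tau$ and $|\langle\bar N(v,\cdot)/D_j\rangle|\le\tau$ for all $j$. Call $v$ *crowded* if the points close to it have measure more than $\kappa^4$ under $\mu$. By Lemma 8 and Markov's inequality,

$$E[\mu(\text{irregular})]\le\frac{2\sigma^{10}+\delta}{\tau}+\frac{3T^2\delta}{\tau^2}\le3\sigma^6,\qquad E[\mu(\text{crowded})]\le\frac{2\kappa^{10}+\delta}{\kappa^4}\le3\kappa^6.$$

Using Lemma 8 and Markov's inequality again, we can fix $(f,\lambda)$ so that:

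- $\mu(\text{irregular})\le\tau$ and $\mu(\text{crowded})\le\kappa^4$;
- $f=1$ on at most a $\tau$ fraction of $U$;
- $|\langle\operatorname{sign}b\rangle|\le\tau$, and $|\langle L_j/D_j\rangle|\le\tau$ for all $j$.

By the second property, a set containing an $s$ fraction of $U$ has measure at least $T^{-4}(s-\tau)$. The adversary will present only regular points.

**A score that does not vanish makes errors.** Call a score $W$ *$s$-visible* if $|W|\ge s$ on at least an $s$ fraction of $U$. We claim that if $s\in\{\sigma,\kappa\}$ and the current score is $s$-visible, then

$$\mu\{x\text{ regular}:f(x)W(x)<0\}\ge s^2T^{-7}. \tag{2}$$

Let $H=(L_j+\sum_ia_i\bar N(v_i,\cdot))/D_j$. Then $|H|\le2$ and $|\langle H\rangle|\le2T^2\tau$. Also $H=W/D_j$ outside the set $Z=\bigcup_iZ_{v_i}$, which has measure at most $T\tau$.

If $x\notin Z$ and $|W(x)|\ge s$, then $|H(x)|\ge s/(2T^2)$. This is immediate when $|L_j(x)|\le2T^2$, and otherwise $|H(x)|\ge1/2$. Since $\tau\le s^2T^{-20}$, such points have measure at least $sT^{-4}/2$. Therefore $\int|H|\,d\mu\ge s^2T^{-6}/4$.

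The negative part of $fH$ has integral $\frac12(\int|H|\,d\mu-\langle H\rangle)\ge s^2T^{-6}/10$. Thus $fH<0$ on a set of measure at least $s^2T^{-6}/20$. Removing $Z$ and the irregular points gives (2).

**Keeping the score visible.** We show that the adversary can always force a mistake after which the score is $\sigma$-visible.

Suppose first that the current score is not $\kappa$-visible. If it is not the initial score, then it is $\sigma$-visible by induction, and (2) supplies a misclassified regular point. For the initial score such a point exists because

$$\mu\{fb<0\}=\tfrac12\big(\mu(U)-\langle\operatorname{sign}b\rangle\big)>\tau.$$

Present this point. By (b), the next score is $\kappa$-visible, and hence $\sigma$-visible.

Now suppose that the current score $W$ is $\kappa$-visible. For each of the $2T$ possible coefficients $a$, consider the points $v\in U$ for which $W+aK(v,\cdot)$ is not $\sigma$-visible. Any two of these points are close. So either they are all crowded or they have measure at most $\kappa^4$. Over all $a$ their measure is at most $(2T+1)\kappa^4<\kappa^2T^{-7}$. By (2), some misclassified regular point lies outside all these sets, and the adversary presents it. $\square$

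### 3.3 Kernels with Nearly Equal Rows

Let $\beta=T^{-1200}$.

**Lemma 10** *Let $Q$ have density at least $2^{-2d^3}$, let $v^*\in X$, and let $g=K(v^*,\cdot)$. If $|K(v,x)-g(x)|\le\beta|g(x)|$ for all but at most a $\beta$ fraction of the pairs in $Q\times Q$, then the adversary wins.*

**Proof:** Rescale so that $g=\pm1$ on $Q$, and write $N(v,x)=K(v,x)-g(x)$. The score is then

$$W=b+jg+\sum_ia_iN(v_i,\cdot).$$

Cut $[-2T^2,2T^2]$ into intervals of length $1/4$. Partition $Q$ according to the sign of $g(x)$ and the interval, or outer ray, containing $b(x)$. There are at most $T^3$ parts, and we replace $Q$ by the largest.

Now for every integer $|j|\le T^2$, with at most one exception $j^*$, the function $b+jg$ has constant sign and absolute value at least $1/4$ on $Q$. If the exception exists, then $|b+j^*g|\le1/2$ on $Q$.

Call $v,x\in Q$ *compatible* if they are far and $|N(v,x)|,|N(x,v)|\le\beta$. At most a $3\beta T^6$ fraction of the pairs are incompatible.

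**Stage 1: Ladders.** A *ladder* is a list of pairwise far points $u_i,x_i$, for $0\le i\le T^2$, all in $Q$ except possibly $u_0$, with the following two properties.

- For $i\ge1$ and every other point $w$ of the ladder, $|N(w,u_i)|\le\beta$.
- If $j^*$ exists, there is a function $g'$ such that for each $i$, one of the numbers
$$b(x_i)+j^*g'(x_i)\qquad\text{and}\qquad K(w,x_i)-g'(x_i)\quad(w\ne x_i\text{ in the ladder})$$
dominates the others. The dominating number is either the first one or one with $w\in\{u_0,u_i\}$.

We show that the adversary wins if there is a ladder. Put $y(u_0)=-\operatorname{sign}b(u_0)$ and $y(u_i)=(-1)^i$ for $i\ge1$. Let $y(x_i)$ be minus the sign of the dominating number, multiplied by $y(w)$ if that number comes from a point $w$. If $j^*$ does not exist, choose $y(x_i)$ arbitrarily. Apply Lemma 5 to the $T^2/2$ sets

$$\{u_0,x_0,u_{2t-1},x_{2t-1},u_{2t},x_{2t}\}.$$

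We get a DNF that agrees with $y$ on at least $T$ of them, and we call these sets *good*.

The adversary first presents $u_0$, which causes a mistake. Whenever presenting some $u_i$ results in $j=j^*$, it next presents $x_i$. The score there is

$$b(x_i)+j^*g'(x_i)+\sum_ta_t\big(K(v_t,x_i)-g'(x_i)\big).$$

Both $u_0$ and $u_i$ have been presented, so the dominating term appears in this sum and causes a mistake. The update changes $j$.

Whenever $j\ne j^*$, every unused $u_i$ receives the same prediction, since $T^2\beta<1/4$. The adversary takes a new good set and presents whichever of $u_{2t-1}$ and $u_{2t}$ is misclassified. Each good set yields at least one mistake, so the adversary wins.

If $j^*$ does not exist, then $2T^2+2$ random points of $Q$ are pairwise compatible with positive probability, and they form a ladder. So assume that $j^*$ exists, and put $L=b+j^*g$.

**Stage 2: Large deviations.** Let $p=T^{-10}$. Let $\theta_0(x)$ be the $p$-quantile of $|N(\cdot,x)|$ on $Q$, and put $\theta=\max(\theta_0,|L|)$. This function is positive because the entries in each column are distinct.

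Write $v\to x$ if $|N(v,x)|>\theta(x)$. Each point receives arrows from less than a $p$ fraction of $Q$. Let $U$ consist of the points that send arrows to at most a $4p$ fraction of $Q$ and are incompatible with at most a $p^2$ fraction of $Q$. By Markov's inequality, $|U|\ge|Q|/2$.

While $U$ contains a compatible pair $(u,x)$ with $|N(u,x)|\ge T^3\theta(x)$, record this pair. Then delete from $U$ every point that is incompatible with $u$ or $x$, or is joined to one of them by an arrow in either direction. Each round deletes at most $12p|Q|$ points.

If we record $T^2+1$ pairs, they form a ladder with $g'=g$. Otherwise the process stops with $|U|\ge|Q|/4$, and every compatible pair in $U$ satisfies $|N(v,x)|<T^3\theta(x)$.

**Stage 3: Moderate deviations.** For each $x\in U$, at least a $p/2$ fraction of the points $u\in Q$ are compatible with $x$ and satisfy $|N(u,x)|\ge\theta_0(x)$. By averaging, a single point $u^*\in Q$ has these properties for all $x$ in a set $U'\subseteq U$ with $|U'|\ge p|Q|/8$. On $U'$ we have

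$$\theta(x)\le\max\big(|L(x)|,|N(u^*,x)|\big)\le1/2. \tag{3}$$

Apply Lemma 9 to $U'$ with $\sigma=T^{-110}$, temporarily dividing $b(x)$, $g(x)$ and $K(\cdot,x)$ by $T^3\theta(x)$. Only incompatible pairs can violate the bound in (a), and their fraction is at most $192\beta T^6/p^2\le\sigma^{10}$. For (b), each $v\in U'$ is compatible with all but an $8p$ fraction of $U'$, and the corresponding rescaled entries have absolute value at least $T^{-3}$.

Unless the adversary wins, we obtain a point $v_0$ that is close to every point of a set $Q'\subseteq U'$ with $|Q'|\ge T^{-100}|U'|$. Undo the temporary rescaling, and put $g'=K(v_0,\cdot)$ and $N'(v,x)=K(v,x)-g'(x)$. Every $v\in Q'$ satisfies

$$|N'(v,x)|\le T^{-9}\theta(x) \tag{4}$$

for all but a $2T^{-10}$ fraction of $x\in Q'$.

**Stage 4: Small deviations.** Let $L'=b+j^*g'$. Then

$$L=L'+j^*N'(v^*,\cdot),\qquad N(u^*,\cdot)=N'(u^*,\cdot)-N'(v^*,\cdot).$$

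By (3), for each $x\in Q'$ one of $|L'(x)|$, $|N'(v^*,x)|$ and $|N'(u^*,x)|$ is at least $T^{-3}\theta(x)$. So each $x\in Q'$ satisfies one of the following:

1. $|L'(x)|\ge T^{-6}\theta(x)$;
2. $|L'(x)|<T^{-6}\theta(x)$ and $|N'(v^*,x)|\ge T^{-3}\theta(x)$;
3. $|L'(x)|<T^{-6}\theta(x)$ and $|N'(u^*,x)|\ge T^{-3}\theta(x)$.

Keep the points that satisfy the most common alternative and are far from $v^*$. They make up at least a quarter of $Q'$. A random ordered pair of them is incompatible or violates (4) with probability at most $9T^{-10}$. By a union bound we can choose $2T^2+2$ of them with no such pair, and we name them $u_i,x_i$.

In the first case these points form a ladder in which $L'(x_i)$ dominates. In the second and third cases replace $u_0$ by $v^*$ or $u^*$ respectively, so that $N'(u_0,x_i)$ dominates. The points remain pairwise far and the first ladder property still holds, since $N(v^*,\cdot)=0$ and $u^*$ is compatible with all of $U'$. In every case the adversary wins. $\square$

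### 3.4 Kernels with Few Spikes

Let $\epsilon=T^{-15000}$. For $u\in X$ define

$$\theta_u(x)=\max\big(|K(u,x)|,|b(x)|\big),$$

and call the pair $(v,x)$ a *$u$-spike* if $|K(v,x)|\ge T^3\theta_u(x)$.

**Lemma 11** *Suppose there are $u\in X$ and a set $R$ of density at least $2^{-d^3}$ such that less than an $\epsilon$ fraction of the pairs in $R\times R$ are $u$-spikes. Then the adversary wins.*

**Proof:** Suppose the adversary does not win. Rescale so that $\theta_u=T^{-3}$ on $R$. Say that $v$ is *heavy* for $x$ if $|K(v,x)|\ge T^{-9}$.

We claim that every $Q\subseteq R$ of density at least $2^{-2d^3}$ has a subset $U$, with $|U|\ge|Q|/4$, in which each point is heavy for at least a $T^{-3}$ fraction of $U$.

Split $Q$ according to whether $|b(x)|\ge T^{-6}$. Let $U$ consist of the points of the larger part that are far from $u$. While some $v\in U$ is heavy for less than a $T^{-3}$ fraction of $U$, record $v$. Then delete the points for which $v$ is heavy and the points not far from $v$. Each round deletes at most $2T^{-3}|Q|$ points, so the claim holds if there are fewer than $T^2$ rounds.

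Otherwise we have a sequence of $T^2$ pairwise far points, none of which is heavy for a later one. If $|b|\ge T^{-6}$ on these points, then $b(x)$ dominates at each of them. If not, then $|K(u,x)|=T^{-3}$ at each of them, and this number dominates once we put $u$ at the front. Either way we have a dominated sequence of weight at least $T^2/4$ with chains of size at most $2$. By Lemma 6 the adversary would win. This proves the claim.

Let $U$ be given by the claim for $Q=R$. Lemma 9 applies to $U$ with $g=0$ and $\sigma=T^{-1400}$: condition (a) holds because $16\epsilon\le\sigma^{10}$, and (b) holds by the claim. Hence some $v_0$ is close to every point of a set $Q\subseteq U$ with $|Q|\ge T^{-100}|U|$.

Apply the claim to this $Q$. We get a point $v^*\in Q$ that is heavy for every point of a set $Q_1\subseteq Q$ with $|Q_1|\ge T^{-104}|U|$. For each $v\in Q_1$, both $v$ and $v^*$ are close to $v_0$. Therefore

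$$|K(v,x)-K(v^*,x)|<4\sigma\le\beta|K(v^*,x)|$$

for all but a $4\sigma T^{104}\le\beta$ fraction of $x\in Q_1$. The set $Q_1$ has density at least $2^{-2d^3}$, so the adversary wins by Lemma 10, a contradiction. $\square$

### 3.5 Kernels with Many Spikes

**Lemma 12** *Suppose that for every $u\in X$ and every set $R$ of density at least $2^{-d^3}$, at least an $\epsilon$ fraction of the pairs in $R\times R$ are $u$-spikes. Then the adversary wins.*

**Proof:** For a positive function $\theta$, a *$\theta$-tree of order $D$* is a sequence of $2^D$ pairwise far points with the following properties. Every point $x$ other than the first, which is the *root*, has an earlier parent $w$. The number $K(w,x)$ dominates $\theta(x)$ and all $K(w',x)$ for the other earlier points $w'$. Chains have size at most $D+1$, and the weight is $\frac12(3/2)^D$.

We prove by induction on $D\le2d$ that for every $u$, every set $R$ of density at least $2^{-d^3}\epsilon^{-8D}$ contains a $\theta_u$-tree of order $D$. For $D=0$ any point will do. Assume the statement for $D$, and consider $u$ and $R$ for order $D+1$.

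Let $\theta(x)$ be the larger of $\theta_u(x)$ and the $\epsilon^4$-quantile of $|K(\cdot,x)|$ on $R$. We first show that

$$\text{every }U\subseteq R\text{ with }|U|\ge\epsilon|R|/4\text{ contains a }\theta\text{-tree of order }D. \tag{5}$$

Let $u'$ equal $u$ with probability $1/2$, and otherwise be uniform in $R$. For each $x$ we have $\theta_{u'}(x)\ge\theta(x)$ with probability at least $\epsilon^4/2$. So for some $u'$ this inequality holds on at least $\epsilon^4|U|/2\ge\epsilon^8|R|$ points of $U$. By induction these points contain a $\theta_{u'}$-tree of order $D$, which is also a $\theta$-tree. This proves (5).

Write $v\to x$ if $|K(v,x)|>\theta(x)$. Each point receives arrows from less than an $\epsilon^4$ fraction of $R$. Let $U_1$ be the set of $v\in R$ such that

- $(v,x)$ is a $u$-spike for at least an $\epsilon/2$ fraction of $x\in R$, and
- $v$ sends arrows to at most an $\epsilon^2$ fraction of $R$.

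The first condition holds for at least an $\epsilon/2$ fraction of $R$, and the second fails for at most an $\epsilon^2$ fraction. By (5), $U_1$ contains a $\theta$-tree $S_1$ of order $D$. Let $r_1$ be its root.

Start with the points $x\in R$ for which $(r_1,x)$ is a $u$-spike. Delete those that are not far from some point of $S_1$, and those joined to a point of $S_1$ by an arrow in either direction. Since $|S_1|\le T^2$, at least $(\epsilon/2-3T^2\epsilon^2)|R|\ge\epsilon|R|/4$ points remain. By (5) they contain a $\theta$-tree $S_2$ of order $D$, with root $r_2$.

List $r_1$, then $r_2$, then the rest of $S_1$, and then the rest of $S_2$. Make $r_1$ the parent of $r_2$. This is valid because $(r_1,r_2)$ is a $u$-spike and no other point precedes $r_2$. Every other non-root point $x$ keeps its parent, since $\theta\ge\theta_u$ and each point $w$ of the other tree has $|K(w,x)|\le\theta(x)$. The chains in $S_2$ grow by one, so the total weight is $3/2$ times that of $S_1$. We have a $\theta_u$-tree of order $D+1$, which completes the induction.

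Since $\epsilon^{-16d}=2^{O(d^2)}$, we may take $R=X$ and $D=2d$. As $\theta_u\ge|b|$, the resulting tree is a dominated sequence. Its chains have size at most $2d+1$ and its weight is $\frac12(9/4)^d\ge2T$, so Lemma 6 applies. $\square$

The hypotheses of Lemmas 11 and 12 are complementary, so the adversary wins for all $K$ and $b$. $\square$ (Theorem 4)

**Remark 13** Because $K$ and $b$ are arbitrary, Theorem 4 covers many familiar algorithms.

- Perceptron with a threshold $\theta$, a learning rate $\alpha$ and an updated bias has kernel $\alpha(K+1)$ and initial hypothesis $-\theta$. Normalized updates correspond to the asymmetric kernel $K(v,x)/\sqrt{K(v,v)}$.
- Several algorithms predict exactly as Perceptron does on a sequence consisting only of mistakes. These include Perceptron with margin, constant-step gradient descent on the hinge loss, and the Parzen window rule, which adds every example to the score.
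- The nearest neighbor rule is covered for any distance with a fixed tie-breaking order. Take $K(v,x)=T^{-r}$ when $v$ is the $r$-th nearest point of $X$ to $x$.
- Adaptive step sizes are covered if they are positive fixed-point numbers with fewer than $\gamma n^{1/13}$ bits. Their common unit can be absorbed into $K$.

## 4. Conclusion

Khardon et al. (2005) showed that, over conjunctions, the update that can be computed efficiently converges slowly. We have shown that for DNF the slow convergence belongs to the update itself. It persists under every kernel, whatever that kernel costs to compute. Margin and dimension alone could not establish this, since Perceptron can beat both by an exponential factor. A related separation, between dimension and distribution-free statistical query learning, was recently given by Patel (2026).

Three questions remain open. The first is the right exponent. We have not optimized $1/13$ or the constants in the proof. Approximating each term by a Chebyshev polynomial gives margin $2^{-\tilde O(\sqrt n)}$ over conjunctions of size $\tilde O(\sqrt n)$, so the exponent cannot exceed $1/2$.

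The second concerns algorithms with step sizes of unbounded precision, and algorithms such as Support Vector Machines that recompute the coefficients of old examples. Theorem 4 does not cover them.

The third is whether the theorem has an analogue in the PAC model. Our adversary controls the order of the examples. Without that control, a lower bound for all hypotheses in the span of the sample meets the circuit complexity obstacle described by Kamath et al. (2020).

## References

Alon, N., Moran, S., & Yehudayoff, A. (2016). Sign rank versus VC dimension. *COLT*. arXiv:1503.07648.

Ben-David, S., Eiron, N., & Simon, H. U. (2002). Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research, 3*.

Block, H. (1962). The perceptron: A model for brain functioning. *Reviews of Modern Physics, 34*.

Daniely, A., & Shalev-Shwartz, S. (2016). Complexity theoretic limitations on learning DNF's. *COLT*.

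Erdős, P., & Hajnal, A. (1989). Ramsey-type theorems. *Discrete Applied Mathematics, 25*.

Kamath, P., Montasser, O., & Srebro, N. (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*.

Khardon, R., Roth, D., & Servedio, R. (2005). Efficiency versus convergence of Boolean kernels for on-line learning algorithms. *Journal of Artificial Intelligence Research, 24*. arXiv:1109.2141.

Khardon, R., & Servedio, R. (2005). Maximum margin algorithms with Boolean kernels. *Journal of Machine Learning Research, 6*.

Kivinen, J., Warmuth, M., & Auer, P. (1997). The Perceptron algorithm versus Winnow: Linear versus logarithmic mistake bounds when few input variables are relevant. *Artificial Intelligence, 97*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2*.

Malach, E., & Shalev-Shwartz, S. (2020). When hardness of approximation meets hardness of learning. arXiv:2008.08059.

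Novikoff, A. (1963). On convergence proofs for perceptrons. *Symposium on the Mathematical Theory of Automata*.

Patel, S. (2026). A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780.

Razborov, A., & Sherstov, A. (2010). The sign-rank of AC⁰. *SIAM Journal on Computing, 39*(5).

Sherstov, A. (2011). The pattern matrix method. *SIAM Journal on Computing, 40*(6).

Vardi, G. (2026). Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.

Warmuth, M., & Vishwanathan, S. V. N. (2005). Leaving the span. *COLT*.

Wenger, R. (1991). Extremal graphs with no C⁴'s, C⁶'s, or C¹⁰'s. *Journal of Combinatorial Theory, Series B, 52*.
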